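# On the Number of Variables in Integer Programs with Objective-Independent Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mixed-integer formulation is objective-independent if one feasible region serves all instances with the same number of nodes, so that the weights enter only through a linear objective. The usual formulations of this kind for the traveling salesman problem (TSP) and for graph partitioning have a variable for every edge. This article shows that edge variables can be avoided. For the TSP with $n$ cities and integer distances of $n^{o(1)}$ bits, we construct in polynomial time an objective-independent integer program that preserves all optimal tours and has $n^{1+o(1)}$ variables, constraints, and non-zeros. Its variables and coefficients are exponentially large. If the variables in the objective must be $b$-bit integers, the minimum number of variables of such a formulation is $n+n^2/b$, up to a factor $n^{o(1)}$. For graph partitioning with a fixed number of parts and polynomially bounded weights, $O(n^{4/3}\log n)$ integer variables suffice. So do $O(n^{3/2}\log n)$ binary and continuous variables with 4-sparse $\{0,\pm1\}$-constraints. Finally, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, neither problem has an efficient objective-independent 0/1-formulation with $O(n^{2-\varepsilon})$ variables, even if only one optimal solution has to be preserved.

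## 1 Introduction

Consider a family of optimization problems

$$\max\{f_w(x): x\in X\}$$

that share a finite set $X$ of solutions and differ in their weights $w$. Polyhedral combinatorics typically models the whole family by a single system of constraints and lets $w$ affect only the objective. For problems on the complete graph with $n$ nodes, this is done with $\binom n2$ edge variables. However, a tour is described by $n$ numbers and a cut by $n$ bits. The edge variables are there only to make the objective linear, which raises the question whether they are needed.

Hojny, Lüthen, and Pfetsch [12] formalized this question. They allow a formulation to use any encoding of the solutions and any linear objective, provided that each maximizer can be translated into an optimal solution. In [12, Remark 28], they single out three desirable properties: the feasible region and the translation do not depend on the objective, the feasible region is tractable, and all optimal solutions are preserved. They prove that the permutahedron for the TSP and the node-to-part assignment polytope for graph partitioning cannot serve as such feasible regions. These arguments are tied to the two polytopes, and they leave open what other encodings can achieve.

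Related work measures different quantities. Glover [11] linearizes a quadratic 0/1-objective with $O(n)$ additional variables, but places the weights in the constraints. Walter [18] minimizes the number of auxiliary binary variables for a given objective. Braun et al. [4] consider instance-independent linear programs with one point per solution and count inequalities. Cevallos et al. [5] and Schade et al. [16] bound the number of integer variables, whereas we count continuous variables as well. To our knowledge, no objective-independent formulation with $O(n^{2-\varepsilon})$ variables was known for either problem, and no superlinear lower bound was known that covers arbitrary encodings.

This article contributes three results. First, all three properties can be achieved with far fewer variables than there are edges. For the TSP with distances of $n^{o(1)}$ bits, $n^{1+o(1)}$ variables and constraints suffice (Theorem 10). For graph partitioning with a fixed number of parts and polynomially bounded weights, we obtain $O(n^{4/3}\log n)$, and $O(n^{3/2}\log n)$ with sparse ternary constraints (Theorem 12). The idea is that a feasible point contains a guess of the weights it needs, while the objective stores the instance in its digits and penalizes wrong guesses.

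Second, we determine the trade-off between the number of variables and their range. Suppose that the variables in the objective are integers of absolute value at most $2^b$. For the TSP with distances of $n^{o(1)}$ bits, the minimum number of variables of an efficient objective-independent formulation that preserves all optimal tours is

$$\Big(n+\frac{n^2}{b}\Big)\, n^{\pm o(1)}$$

(Corollary 19). No complexity assumption is involved.

Third, for both problems the bound $n^{2-o(1)}/b$ cannot be beaten by a polynomial factor even if an efficient formulation preserves just one optimal solution, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ (Theorem 17). Thus, among 0/1-programs the edge formulations have essentially the fewest variables, regardless of the encoding and of the size of the objective coefficients.

Our constructions use numbers with polynomially many bits. We make no claim about their numerical behavior or the strength of their linear relaxations.

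The article is organized as follows. Section 2 contains the definitions and the results that we take from the literature. The formulations are constructed in Section 3, and the lower bounds are proved in Section 4.

## 2 Basics of Objective-Independent Formulations

We write $[m]:=\{1,\dots,m\}$ and $I_m:=\{0,\dots,m-1\}$. Logarithms are binary.

A *problem* $\Pi$ specifies, for each *order* $n$, a finite set $X_n$ of solutions and a set of instances $w$. Each instance has an objective $f_w\colon X_n\to\mathbb Z$ that is to be maximized. Solutions have encoding length $n^{O(1)}$, and $f_w(x)$ can be computed in polynomial time. The next definition combines Definitions 24 and 25 of [12] with the requirements of their Remark 28.

**Definition 1.** An *objective-independent formulation* of $\Pi$ consists, for each $n$, of

- a polytope $Q_n\subseteq\mathbb R^p\times\mathbb R^q$ such that $Y_n:=Q_n\cap(\mathbb Z^p\times\mathbb R^q)$ is nonempty,
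- a map $\tau_n\colon Y_n\to X_n$, and
- a linear function $g_w$ for each instance $w$ of order $n$,

such that

$$\tau_n\big(\operatorname{argmax}\{g_w(y):y\in Y_n\}\big)\subseteq\operatorname{argmax}\{f_w(x):x\in X_n\}.\tag{1}$$

It is *faithful* if (1) always holds with equality. It is *efficient* if a rational inequality description of $Q_n$ can be computed in time $n^{O(1)}$, and both $w\mapsto g_w$ and $\tau_n$ can be computed in polynomial time. It is an *integer* formulation if $q=0$.

Note that $g_w$ may depend nonlinearly on $w$.

**Definition 2.** The *size* of a formulation is the total number of its variables, constraints, and non-zero constraint coefficients. A variable is an *objective variable* if it has a non-zero coefficient in some $g_w$. The formulation has *width at most $b$*, for an integer $b\ge1$, if on $Y_n$ every objective variable takes only integer values of absolute value at most $2^b$.

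The width restricts neither the remaining variables nor any coefficient. Every 0/1-formulation has width at most 1.

**Example 3.** We study two problems on the complete graph with node set $V=I_n$ and edge weights $w_e\in I_{2^L}$.

- In $\mathrm{TSP}_L$, the solutions are the tours (Hamiltonian cycles), and $f_w$ is the negative of the length.
- In the graph partitioning problem $\mathrm{GP}_L$, a number $k\ge2$ is fixed. The solutions are the $x\in\{0,1\}^{V\times[k]}$ with $\sum_i x_{vi}=1$ for all $v$, and $f_w$ is the total weight of the edges between different parts. For $k=2$, this is the maximum cut problem.

Throughout, $L=L(n)\ge1$ and $b=b(n)\ge 1$ are polynomially bounded and computable in time $n^{O(1)}$. Hidden constants may depend on $k$.

The lower bounds use two results from the literature.

**Theorem 4** (Cook et al. [6]). *If a polyhedron in $\mathbb R^p$, $p\ge 1$, is described by $m$ rational inequalities, each of encoding length at most $\varphi$, then its integer hull has at most $2m^p(6p^2\varphi)^{p-1}$ vertices.*

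**Definition 5.** A decision problem *composes quadratically* if there are an NP-hard language $A\subseteq\{0,1\}^*$, an equivalence relation on strings, and an algorithm with the following properties. The relation is decidable in polynomial time and has $s^{O(1)}$ classes on the strings of length at most $s$. Given $t$ equivalent strings of length at most $s$, the algorithm outputs in time $(st)^{O(1)}$ an instance of order at most $t^{1/2+o(1)}s^{O(1)}$. This is a yes-instance if and only if at least one of the strings belongs to $A$.

**Theorem 6.** *With the number of nodes as the order, the following problems on undirected graphs compose quadratically:*

a) *deciding whether a graph is Hamiltonian (Jansen and Pieterse [13, proof of Theorem 12]);*

b) *deciding whether a graph has a stable set of a given cardinality (Dell and van Melkebeek [8]; see also Dell and Marx [7, proof of Theorem 2.2]).*

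## 3 Formulations with Few Variables

The length of a tour depends on only one entry in each row of the distance matrix. Our main tool lets an integer program read these $n$ entries from its objective with only $n^{1+o(1)}$ variables, provided that the entries have $n^{o(1)}$ bits.

Several ingredients are borrowed. Packing numbers into the digits of one integer is Kronecker substitution; related arithmetic inside integer programs appears in Kratsch [15]. Parallel evaluation through the Chinese remainder theorem is used by Smart and Vercauteren [17]. Trading the degree of a polynomial for more indeterminates is used by Kedlaya and Umans [14]. Exposing a face by the square of a polynomial is the classical argument for cyclic polytopes, see Gale [10]. Finally, the balance between stored and guessed information resembles the inner product protocol of Aaronson and Wigderson [1].

### 3.1 Reading Tables through the Objective

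We first show that a whole vector can be multiplied by a variable scalar at additive cost.

**Lemma 7.** *Let $T\in I_{2^\beta}$ and $u_1,\dots,u_h,v_1,\dots,v_h\in I_{2^\gamma}$ be integer variables, not necessarily distinct. There is a linear system of size $O(\beta+h)$, with additional bounded integer variables, that is solvable if and only if $v_j=Tu_j$ for all $j\in[h]$. It can be constructed in time polynomial in $\beta+\gamma+h$.*

*Proof.* Let $R:=2^{\beta+\gamma}$. Introduce an integer variable $\bar u$ and, for $l\in I_\beta$, a binary variable $e_l$ and an integer variable $p_l$. Impose

$$T=\sum_l2^le_l,\qquad \bar u=\sum_jR^{j-1}u_j,\qquad \sum_l2^lp_l=\sum_jR^{j-1}v_j,$$

$$0\le p_l\le R^he_l,\qquad \bar u-R^h(1-e_l)\le p_l\le\bar u\qquad(l\in I_\beta).$$

Since $0\le\bar u<R^h$, the inequalities are equivalent to $p_l=e_l\bar u$. The third equation thus becomes $\sum_jR^{j-1}Tu_j=\sum_jR^{j-1}v_j$. All $Tu_j$ and $v_j$ lie in $I_R$, so the claim follows from the uniqueness of base-$R$ expansions. ∎

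**Proposition 8.** *There is an absolute integer constant $C$ with the following property. Let $M\ge2$, $r\in[M]$, $L\ge1$, and $\Lambda:=2^{C\lceil\sqrt{\log M}\rceil}$. There is a linear system of size at most $(M+rL)\Lambda$ in bounded integer variables, among them $a_1,\dots,a_r\in I_M$ and $s_1,\dots,s_r\ge0$, and for every table $w\colon[r]\times I_M\to I_{2^L}$ there is a linear function $\psi_w$, such that:*

a) *$\psi_w$ is a nonnegative integer on every solution;*

b) *every solution with $\psi_w=0$ satisfies $s_i=w(i,a_i)$ for all $i\in[r]$;*

c) *every $a\in I_M^r$ extends to a solution with $\psi_w=0$;*

d) *the $s_i$ and the variables that occur in the functions $\psi_w$ lie between $0$ and $2^{rL\Lambda}$.*

*The system does not depend on $w$. Both the system and $\psi_w$ can be computed in time polynomial in $M+L$.*

*Proof.* Let $\delta:=\lceil\sqrt{\log M}\rceil$ and $D:=2^\delta$. Since $(\delta-1)^2<\log M\le\delta^2$, we have

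$$M\le D^\delta\qquad\text{and}\qquad(2D)^\delta\le 2^{3\delta}M.\tag{2}$$

For $j\in I_M$, let $\hat\jmath\in I_D^\delta$ be the vector of its base-$D$ digits.

Take the $r$ smallest primes that exceed $D$. They are at most $(r+D)^2\le9M^2$. Let $m_i$ be the smallest power of the $i$-th of these primes with $m_i\ge2^L$, and let $\mu:=m_1\cdots m_r$. Then $\mu>D$ and

$$\log\mu=O(r(L+\log M))=rL\,2^{O(\delta)}.\tag{3}$$

*Encoding the table.* Differences of distinct elements of $I_D$ are invertible modulo $m_i$. Lagrange interpolation on the grid $I_D^\delta$ therefore gives a polynomial over $\mathbb Z/m_i\mathbb Z$, of degree less than $D$ in each of $\delta$ indeterminates, whose value at $\hat\jmath$ is $w(i,j)$ for all $j\in I_M$. Applying the Chinese remainder theorem to each coefficient, we obtain in polynomial time a single polynomial $P(t)=\sum_{\alpha\in I_D^\delta}P_\alpha t^\alpha$ with $P_\alpha\in I_\mu$ and

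$$P(\hat\jmath)\equiv w(i,j)\pmod{m_i}\qquad\text{for all }i\in[r],\ j\in I_M.\tag{4}$$

Let $U:=\mu^{\delta D+1}$. For $t\in I_\mu^\delta$, we have

$$0\le P(t)<D^\delta\cdot\mu\cdot\mu^{\delta(D-1)}\le U.\tag{5}$$

*The constraints.* For $i\in[r]$ and $l\in[\delta]$, introduce integer variables

$$a_i\in I_M,\quad a_{il}\in I_D,\quad t_l,q_{il}\in I_\mu,\quad s_i\in I_{m_i},\quad S,q_i\in I_U,$$

and impose

$$a_i=\sum_{l}D^{l-1}a_{il},\qquad t_l=a_{il}+m_iq_{il},\qquad S=s_i+m_iq_i.\tag{6}$$

Thus $t\equiv\hat a_i\pmod{m_i}$ for every $i$, and $s_i$ is the residue of $S$ modulo $m_i$. By the Chinese remainder theorem and $D<m_i$, every pair $(a,S)\in I_M^r\times I_U$ extends to a solution of (6).

Next, introduce integer variables $y_\alpha$ for $\alpha\in I_{2D-1}^\delta$, $z_\alpha$ for $\alpha\in I_D^\delta$, and $\sigma$, all with range $I_{U^2}$. With $\mathbf e_l$ the $l$-th unit vector, we require

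$$y_0=1,\qquad y_{\alpha+\mathbf e_l}=t_l\,y_\alpha\ \text{ whenever }\alpha_l<2D-2,\qquad z_\alpha=S\,y_\alpha,\qquad\sigma=S\cdot S.\tag{7}$$

These products involve only the $\delta+1$ scalars $t_1,\dots,t_\delta,S$. Hence $\delta+1$ applications of Lemma 7 express (7) by linear constraints. The unique solution of (7) is $y_\alpha=t^\alpha$, $z_\alpha=St^\alpha$, $\sigma=S^2$. These values are smaller than $U^2$, so every pair $(a,S)$ still extends to a solution.

*The penalty.* Write $P^2=\sum_{\alpha\in I_{2D-1}^\delta}(P^2)_\alpha t^\alpha$ and define

$$\psi_w:=\sigma-2\sum_\alpha P_\alpha z_\alpha+\sum_\alpha(P^2)_\alpha\,y_\alpha.$$

On every solution, $\psi_w=(S-P(t))^2$, which proves a). If $\psi_w=0$, then (4) and (6) give

$$s_i\equiv S=P(t)\equiv P(\hat a_i)\equiv w(i,a_i)\pmod{m_i}.$$

Both $s_i$ and $w(i,a_i)$ lie in $I_{m_i}$, so b) follows. For c), note that $a$ determines $t$, and that (5) allows the choice $S=P(t)$.

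Finally, the size of the system is $O(\delta(2D)^\delta+\delta D\log\mu)$, and the variables in d) have $O(\delta D\log\mu)$ bits. By (2) and (3), these quantities are $(M+rL)2^{O(\delta)}$ and $rL\,2^{O(\delta)}$, respectively. ∎

The saving comes from (2). The polynomial $P$ has about $M$ monomials, and its square has not many more. The square of a generic linear form in $M$ variables would need about $M^2$.

**Example 9.** Let $M=r=2$ and $L=1$, so that $m_1=3$ and $m_2=5$. The table with rows $(0,1)$ and $(1,0)$ is encoded by $P(t)=6+4t$, and

$$\psi_w=\sigma-12z_0-8z_1+36y_0+48y_1+16y_2.$$

The addresses $(a_1,a_2)=(1,0)$ force $t=10$. The penalty vanishes only for $S=46$, whose residues modulo 3 and 5 are $w(1,1)=1$ and $w(2,0)=1$.

### 3.2 The Traveling Salesman Problem

**Theorem 10.** *$\mathrm{TSP}_L$ has an efficient and faithful objective-independent integer formulation of width at most $b$ and size*

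$$L\Big(n+\frac{n^2}{b}\Big)\,2^{O(\sqrt{\log n})}.$$

*In particular, for $L=n^{o(1)}$ and $b=n$, the size is $n^{1+o(1)}$.*

*Proof.* We first model tours together with their successor functions. Let $c_1,\dots,c_n\in I_n$ be integer variables, and put $c_{n+1}:=c_1$. Feed the numbers $nc_j+c_{j+1}$, $j\in[n]$, into Batcher's sorting network [3], which has $O(n\log^2n)$ comparators. Each wire carries an integer variable in $I_{n^2}$. A comparator with inputs $u,v$ and outputs $u',v'$ is replaced by a binary variable $e$ and the constraints

$$u'+v'=u+v,\qquad|u'-u|\le n^2e,\qquad|u'-v|\le n^2(1-e).$$

Thus it either passes on or swaps its inputs. We require the output with index $i\in I_n$ to equal $ni+a_i$, where $a_i\in I_n$ is an integer variable.

In every solution the outputs are a rearrangement of the inputs. Hence $c$ is a permutation of the cities and $a_{c_j}=c_{j+1}$. Conversely, every permutation $c$ extends to a solution, because the network can sort. Let $\tau_n$ return the tour $c_1,\dots,c_n$. With $w(i,j):=w_{\{i,j\}}$ and $w(i,i):=0$, its length is $\sum_iw(i,a_i)$.

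Let $\Lambda$ be as in Proposition 8 for $M=n$, and let $r:=\min\{n,\lfloor b/(L\Lambda)\rfloor\}$.

If $r=0$, add binary variables $x_{ij}$ with $\sum_jx_{ij}=1$ and $\sum_jjx_{ij}=a_i$, and let $g_w:=-\sum_{i,j}w(i,j)x_{ij}$. This formulation is efficient and faithful, and it has width at most 1. Its size is $O(n^2)$, which is within the claimed bound because $b<L\Lambda$.

If $r\ge1$, split the cities into at most $2n/r$ groups of at most $r$ cities. For each group $G$, add the system of Proposition 8 for the variables $a_i$, $i\in G$, and let $\psi^G_w$ be the penalty for the corresponding rows of $w$. Define

$$g_w:=-\sum_{i\in I_n}s_i-n2^L\sum_G\psi_w^G.$$

If some penalty is non-zero at a feasible point $y$, then $g_w(y)\le-n2^L$. If all penalties vanish, then $g_w(y)=f_w(\tau_n(y))>-n2^L$. Every tour is the image of a point of the second kind, by Proposition 8 c). Consequently, (1) holds with equality.

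The formulation is efficient, and its width is at most $rL\Lambda\le b$. Its size is at most

$$O(n\log^2n)+\frac{2n}{r}(n+rL)\Lambda.$$

Since $n^2/r\le n+2n^2L\Lambda/b$, the assertion follows. ∎

**Remark 11.** Tours enter the proof only through the constraints on $a$. The same construction applies to any objective $\sum_iw(i,a_i)$ with $L$-bit entries over a set of vectors $a\in I_n^n$. It adds $nL\,2^{O(\sqrt{\log n})}$ to the size of a formulation of that set. This covers, for instance, the asymmetric TSP.

### 3.3 Graph Partitioning with Bounded Coefficients and Sparse Constraints

The value of a partition can depend on a constant fraction of all weights, so reading individual entries does not help. Instead, we read a matrix-vector product.

**Theorem 12.** *Let $\rho:=L+\lceil\log n\rceil+1$. For fixed $k$, the problem $\mathrm{GP}_L$ has the following efficient and faithful objective-independent formulations:*

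a) *an integer formulation of size $O(n^{4/3}\rho)$;*

b) *a formulation of size $O(n^{3/2}\rho)$ in which every variable is binary or continuous in $[0,1]$, and every constraint has at most four non-zero coefficients, all equal to $\pm1$.*

*In both cases, the objective coefficients may be exponentially large.*

*Proof.* Let $\kappa\in[n]$ be a parameter, $h:=\lceil n/\kappa\rceil$, and $R:=2^\rho$. Since $h\kappa\le2n$, we have $h\kappa(2^L-1)<R$. Let $W$ be the symmetric weight matrix with zero diagonal, padded with zero columns so that it has $h\kappa$ columns.

We start with the binary variables $x_{vi}$ and the equations $\sum_ix_{vi}=1$, and we let $\tau_n$ return $x$. The following construction is carried out for each of the $k$ columns $\xi$ of $x$, padded with zeros to length $h\kappa$.

For $j\in I_h$, define

$$v_j:=\sum_{l\in I_\kappa}\xi_{j\kappa+l}R^l,\qquad G_j:=\sum_{u\in V}\sum_{l\in I_\kappa}W_{u,j\kappa+l}\,R^{2\kappa u+\kappa-1-l}.$$

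Then

$$\sum_jG_jv_j=\sum_{u\in V}\ \sum_{l,l'\in I_\kappa}\ \sum_{j\in I_h}W_{u,j\kappa+l}\,\xi_{j\kappa+l'}\,R^{2\kappa u+\kappa-1+l'-l}.\tag{8}$$

An exponent in (8) determines $u$ and $l'-l$. Each power of $R$ therefore occurs in at most $h\kappa$ terms, and its total coefficient is less than $R$. It follows that (8) is less than $R^{2\kappa n}$, and that its base-$R$ digit in position $2\kappa u+\kappa-1$ is $(W\xi)_u$.

Introduce $N:=2\kappa n\rho$ binary variables. Let $S$ be the number with these bits, and let $s_u$ be the base-$R$ digit of $S$ in position $2\kappa u+\kappa-1$. Put $\psi_w:=(S-\sum_jG_jv_j)^2$, and define

$$g_w:=\sum_{\text{columns }\xi}\Big(\frac12\sum_{u\in V}(1-\xi_u)s_u-knR\,\psi_w\Big),\tag{9}$$

where $s_u$ and $\psi_w$ belong to the respective column.

If some penalty is non-zero, then (9) is negative. If all penalties vanish, then $s=W\xi$ for every column. In this case every edge between different parts is counted twice, and (9) equals $f_w(x)\ge0$. For every $x$, the numbers $S$ can be chosen such that all penalties vanish. Hence (1) holds with equality.

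The function (9) is linear in the quantities

$$s_u,\qquad\xi_us_u,\qquad S^2,\qquad Sv_j,\qquad v_jv_{j'},\tag{10}$$

none of which depends on $w$. It remains to represent them by variables.

For a), use integer variables and Lemma 7. The scalar $S$ costs $O(N+h)$, each of the $h$ scalars $v_j$ costs $O(\kappa\rho+h)$, and each product $\xi_us_u$ costs $O(1)$. The total size is $O(\kappa n\rho+n^2/\kappa^2)$. Choose $\kappa=\lceil n^{1/3}\rceil$.

For b), let $e_1,\dots,e_\beta$ be binary variables and let $\zeta\in[0,1]$ be a variable. With continuous variables $p_l,o_l,o_l'\in[0,1]$ and $o_{\beta+1}=0$, the constraints

$$p_l\le e_l,\quad p_l\le\zeta,\quad\zeta+e_l-p_l\le1,\quad o_l=o_l',\quad o_l+o_l'=p_l+o_{l+1}\qquad(l\in[\beta])$$

have a unique solution, and it satisfies $o_1=\zeta\sum_l2^{-l}e_l$.

The bits of $S$, $s_u$, and $v_j$ are binary variables or zero. Taking $\zeta=1$ therefore yields these numbers, scaled into $[0,1]$ by known powers of two. Taking a scaled number as $\zeta$ yields the scaled products in (10). The scaling factors are absorbed into the objective.

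The product $S^2$ costs $O(N)$, each of the $O(h^2)$ products with a factor $v_j$ costs $O(\kappa\rho)$, and each $\xi_us_u$ costs $O(1)$. The total size is $O(\kappa n\rho+n^2\rho/\kappa)$. Choose $\kappa=\lceil\sqrt n\,\rceil$. Finally, the equations $\sum_ix_{vi}=1$ become 3-sparse after introducing their partial sums as variables. ∎

## 4 Lower Bounds on the Number of Variables

An objective with few but long coefficients can store a whole instance, as the previous section shows. Lower bounds can therefore not be obtained from the encoding length of $g_w$. We show instead that $d$ objective variables of width $b$ can distinguish only $2^{O(d(b+\log d))}$ types of objectives.

The volume argument below is classical. For facets of 0/1-polytopes it is due to Bárány, see Ziegler [19], and flags of lattice polytopes are bounded in terms of the volume by Bárány and Larman [2]. We include a proof because we need the dependence on the dimension.

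**Lemma 13.** *Let $Z\subseteq\mathbb Z^d\cap[-2^b,2^b]^d$ be nonempty, and let $\Phi:=d!\,(d+1)!\,2^{(b+1)d}$.*

a) *The polytope $\operatorname{conv}(Z)$ has at most $(d+1)\Phi$ nonempty faces.*

b) *$\mathbb R^d$ is the union of at most $\Phi$ cones of the form $\{g:Bg\in\operatorname{cone}(a_1,\dots,a_e)\}$, each given by rational data of encoding length polynomial in $d+b$. For each cone, there is a point of $Z$ that maximizes $g^\top z$ over $Z$ for all $g$ in the cone.*

*Proof.* Let $e:=\dim\operatorname{conv}(Z)$. The case $e=0$ is trivial. Otherwise, choose a projection $\pi$ onto $e$ coordinates that is injective on the affine hull of $Z$. Its inverse has the form $z'\mapsto B^\top z'+z_0$, where $B$ has polynomial encoding length. Maximizing $g$ over $Z$ is equivalent to maximizing $Bg$ over $\pi(Z)$. We may thus work with the full-dimensional lattice polytope $P:=\operatorname{conv}(\pi(Z))\subseteq[-2^b,2^b]^e$.

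A *flag* is a chain of faces $F_0\subset\dots\subset F_e=P$ with $\dim F_j=j$. For each $j$-dimensional face $F$, let $c_F$ be the average of $j+1$ affinely independent vertices of $F$. This point lies in the relative interior of $F$. Hence the simplices $\operatorname{conv}\{c_{F_0},\dots,c_{F_e}\}$, one for each flag, form a barycentric subdivision of $P$.

The matrix with rows $(j+1)(1,c_{F_j}^\top)$, $j=0,\dots,e$, is integral and nonsingular. Each simplex therefore has volume at least $1/(e!\,(e+1)!)$. Since $P$ has volume at most $2^{(b+1)e}$, there are at most $\Phi$ flags. Every nonempty face belongs to a flag, so a) follows.

For a nonempty face $F$, let $N(F)$ be its closed normal cone. It is pointed, its facets are the cones $N(F')$ for the faces $F'\supset F$ of dimension $\dim F+1$, and $N(P)=\{0\}$. For $F\ne P$, let $a_F\in N(F)$ be an outer normal vector of some facet containing $F$. By Cramer's rule, we can choose it with polynomial encoding length. To a flag we assign $\operatorname{cone}(a_{F_0},\dots,a_{F_{e-1}})$. This cone is contained in $N(F_0)$, so the vertex $F_0$ maximizes all its elements.

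To see that these cones cover $\mathbb R^e$, let $g\in\mathbb R^e$ and choose a vertex $F_0$ with $g\in N(F_0)$. Subtract from $g$ the largest nonnegative multiple of $a_{F_0}$ for which the result stays in $N(F_0)$. This multiple exists because $N(F_0)$ is closed and pointed. The result lies on the relative boundary of $N(F_0)$, and thus in $N(F_1)$ for an edge $F_1\supset F_0$. Repeating the step, we arrive at $N(P)=\{0\}$ after $e$ steps. This writes $g$ as an element of the cone of a flag. ∎

The next lemma provides the hard instances. The *threshold problem* of $\Pi$ asks, given $w$ and $\theta$, whether $\max f_w\ge\theta$.

**Lemma 14.** *Let $\Pi$ be $\mathrm{TSP}_L$ with $L\ge1$, or $\mathrm{GP}_L$ with $L\ge2\log n+2$. Then the instances of order $n$ have $2^{\Omega(n^2)}$ different sets of optimal solutions, and the threshold problem of $\Pi$ composes quadratically.*

*Proof.* For the TSP, let $n\ge6$ and fix a set $V'$ of $\lfloor n/2\rfloor$ cities. Given a graph $H$ on $V'$, assign distance 1 to the non-edges of $H$ within $V'$, and distance 0 to all other pairs. Arrange $V\setminus V'$ in a cycle. Inserting the cities of $V'$ into distinct gaps of this cycle gives a tour of length 0. The length remains 0 if the two ends of an edge of $H$ share a gap. Thus the edges within $V'$ that occur in optimal tours are exactly those of $H$, and different graphs $H$ give different sets of optimal tours.

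Moreover, a graph is Hamiltonian if and only if there is a tour of length 0 when its edges have distance 0 and its non-edges have distance 1. So Theorem 6 a) applies.

For graph partitioning, let $H$ be a graph on $n-k$ nodes, let $\nu_1,\dots,\nu_k$ be the remaining nodes, and let $\lambda\in\{0,1\}$. We use the following weights, where $v$ ranges over the nodes of $H$:

- $2n^2$ on all edges $\nu_i\nu_j$, and on all edges $\nu_iv$ with $i\ge3$;
- $\lambda$ on $\nu_1v$, and $\deg_H(v)$ on $\nu_2v$;
- 1 on the edges of $H$, and 0 on its non-edges.

The weights in the last two groups sum to less than $2n^2$. Hence every optimal partition cuts all edges of the first group. It therefore separates $\nu_1,\dots,\nu_k$ and places each node of $H$ with $\nu_1$ or $\nu_2$. Let $J$ be the set of nodes of $H$ placed with $\nu_2$, and let $e(J)$ be the number of edges of $H$ inside $J$. The cut edges of the last two groups have total weight

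$$\lambda|J|+\sum_{v\notin J}\deg_H(v)+\Big(\sum_{v\in J}\deg_H(v)-2e(J)\Big)=2|E(H)|+\lambda|J|-2e(J).$$

For $\lambda=0$, the optimal sets $J$ are exactly the stable sets of $H$, and these determine $H$. For $\lambda=1$, the maximum of $|J|-2e(J)$ is the stability number of $H$, because deleting at most $e(J)$ nodes makes $J$ stable. So Theorem 6 b) applies. ∎

### 4.1 Formulations Preserving All Optimal Solutions

**Theorem 15.** *Let $\Pi$ be $\mathrm{TSP}_L$ with $L\ge1$, or $\mathrm{GP}_L$ with $L\ge2\log n+2$. Every faithful objective-independent formulation of $\Pi$ of width at most $b$, efficient or not, has*

$$\Omega\Big(\frac{n^2}{b+\log n}\Big)$$

*objective variables.*

*Proof.* Let $d$ be the number of objective variables, and let $Z$ be the projection of $Y_n$ onto them. The maximizers of $g_w$ over $Y_n$ are the points whose projection lies in the face of $\operatorname{conv}(Z)$ on which $g_w$ is maximal. By faithfulness, this face determines the set of optimal solutions of $w$. Lemmata 13 and 14 thus give

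$$2^{\Omega(n^2)}\le(d+1)\Phi=2^{O(d(b+\log d))}.$$

Either $d\ge n^2$ or $\log d\le2\log n$, and the bound follows in both cases. ∎

**Remark 16.** It is essential in Theorem 10 that a tour has many preimages. Suppose that a faithful formulation of the TSP, of any width, has an injective $\tau_n$. Add the edges of the graph $H$ in the proof of Lemma 14 one at a time. The sets of optimal tours then increase strictly, and so do the optimal faces of $\operatorname{conv}(Y_n)$. Hence there are at least $\binom{\lfloor n/2\rfloor}{2}$ variables.

### 4.2 Efficient Formulations

If only one optimal solution has to be preserved, the map $w\mapsto g_w$ could solve the instance and merely point to the result, as observed in [12]. A nearly quadratic lower bound therefore needs both efficiency and a complexity assumption. We combine Lemma 13 with the covering argument of Fortnow and Santhanam [9] and Dell and van Melkebeek [8].

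**Theorem 17.** *Let $\Pi$ be a problem whose threshold problem composes quadratically, such as $\mathrm{TSP}_L$ with $L\ge1$, or $\mathrm{GP}_L$ with $L\ge2\log n+2$. Suppose that $\Pi$ has an efficient objective-independent formulation with at most $d(n)\ge1$ objective variables and width at most $b(n)$. If $d(n)\,b(n)=O(n^{2-\varepsilon})$ for some $\varepsilon>0$, then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

*Proof.* We may assume $\varepsilon<1$. For each $n$, apply Lemma 13 b) to the projection of $Y_n$ onto the objective variables. This gives $2^{O(n^{2-\varepsilon/2})}$ cones. For each such cone $K$, choose $y\in Y_n$ whose projection maximizes all elements of $K$, and put $x:=\tau_n(y)$.

We call $(n,K,x)$, together with the list of objective variables, a *record*. It has encoding length $n^{O(1)}$. By (1), the solution $x$ is optimal for every instance $w$ of order $n$ with $g_w\in K$.

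Let $A$ be the language from Definition 5. Fix a large length $s$, and let $t:=s^c$ for an integer constant $c$. On $t$ equivalent strings of length at most $s$, the composition produces an instance of order at most $t^{1/2+o(1)}s^{O(1)}$. The logarithm of the number of records for all these orders is at most $t^{1-\varepsilon/4+o(1)}s^{O(1)}$. If $c$ is large enough, there are thus at most $2^t$ such records for all large $s$.

Say that a record $(n,K,x)$ *refutes* a $t$-tuple of equivalent strings if the composed instance $(w,\theta)$ has order $n$ and satisfies

$$g_w\in K\qquad\text{and}\qquad f_w(x)<\theta.$$

This can be tested in polynomial time. If a tuple is refuted, then $x$ is optimal for $w$, so none of its strings lies in $A$. Conversely, every tuple of equivalent strings outside $A$ is refuted by some record, because the cones cover the whole space.

Let $T$ be a nonempty set of equivalent strings outside $A$, all of length at most $s$. Some record refutes at least $|T|^t/2^t$ tuples in $T^t$. Let $T'\subseteq T$ be the set of strings that occur in these tuples. Then $|T'|^t\ge|T|^t/2^t$, so $|T'|\ge|T|/2$. Remove $T'$ from $T$ and repeat. After at most $s+1$ rounds, no string is left.

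Doing this for every equivalence class, we obtain a list of $s^{O(1)}$ records. A string of length at most $s$ lies outside $A$ if and only if it occurs in a tuple that is refuted by a record on this list. A nondeterministic algorithm with the list as advice can guess and verify such a tuple. Thus the complement of $A$ lies in $\mathrm{NP/poly}$. Since $A$ is NP-hard, the assertion follows. ∎

The proof uses efficiency only to compute $g_w$. In particular, it is not affected by the number of constraints.

Theorems 15 and 17 become weak for large width. In that range, a linear bound holds.

**Proposition 18.** *Every efficient objective-independent formulation of $\mathrm{TSP}_L$ has $\Omega(n)$ variables.*

*Proof.* Each tour is the unique optimum for suitable 0/1-distances. The corresponding $g_w$ attains its maximum at a vertex of the polytope $\operatorname{conv}(Y_n)$, and $\tau_n$ maps this vertex to the tour. Hence there are at least $(n-1)!/2$ vertices.

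Let $Q_n$ have $m=n^{O(1)}$ inequalities, and let $(y,z)\in\mathbb Z^p\times\mathbb R^q$ be a vertex of $\operatorname{conv}(Y_n)$. Then $z$ is a vertex of $\{z':(y,z')\in Q_n\}$. It is therefore determined by $q$ tight inequalities whose $z$-parts are linearly independent. Solving them for $z$ gives an affine map $\zeta$ with $z=\zeta(y)$, and there are at most $m^q$ such maps.

The point $y$ is a vertex of the integer hull of $\{y':(y',\zeta(y'))\in Q_n\}$, since otherwise $(y,z)$ would be a proper convex combination of points of $Y_n$. This polytope is described by $m$ inequalities of encoding length $n^{O(1)}$. By Theorem 4, there are $n^{O(p)}$ choices of $y$ for each $\zeta$. Consequently, $(n-1)!/2\le n^{O(p+q)}$, which gives $p+q=\Omega(n)$. ∎

Theorem 10, Theorem 15, and Proposition 18 together yield the trade-off announced in the introduction.

**Corollary 19.** *Let $L=n^{o(1)}$. Among the efficient and faithful objective-independent formulations of $\mathrm{TSP}_L$ of width at most $b$, both the minimum number of variables and the minimum size are*

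$$\Big(n+\frac{n^2}{b}\Big)\,n^{\pm o(1)}.$$

## 5 Conclusion

Whether edge variables are needed to model an objective depends on the range of the variables that replace them. For 0/1-programs, no encoding of the TSP or of graph partitioning saves a polynomial factor. This holds unconditionally for faithful formulations, and for efficient ones unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. With variables of large range and weights of $n^{o(1)}$ bits, both problems have polynomially smaller formulations that meet all three requirements of [12, Remark 28]. For the TSP with such weights, the trade-off between number and range is determined up to a factor $n^{o(1)}$.

Several questions remain. For graph partitioning with unrestricted width, we have no superlinear lower bound, and we do not know whether the exponent $4/3$ can be lowered. The size in Theorem 10 grows linearly with $L$, so the theorem saves nothing for distances with $n$ or more bits. Is there an efficient objective-independent formulation with $O(n^{2-\varepsilon})$ variables for arbitrary distances? Finally, it is open whether size $n^{1+o(1)}$ can be reached for the TSP with ternary constraint coefficients, or without general integer variables.
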